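# How Many Leaves Does Bayesian Game Tree Search Expand? Tight Exponents for the Expected Step Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum and Smith proposed searching a game tree by expanding the leaves of largest expected step size (ESS). We find the worst-case cost of this rule in their sequential metagame, where leaves are independent and are revealed one at a time. Fix a bound on the number of root moves and a small target loss, and let ties go to the leftmost leaf. If some algorithm finds the root value in $k$ expected expansions, then ESS reaches the target in $O(k^2)$ expansions. This is tight, even against Alpha-beta on win/draw/loss trees. Scoring a leaf by its effect on the root value improves the bound to $O(k^{3/2})$. No rule that orders the leaves below each move by influence has a better exponent. Both lower bounds persist, with an arbitrarily small loss in the exponent, on binary trees of depth $O(\log k)$. We also disprove the claimed extension of the factor-two ESS approximation theorem to sets $S$ of leaves. The correct worst-case factor is $\Theta(\sqrt{|S|})$.

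## 1 Introduction

A selective search must decide which leaf to look at next. Baum and Smith [1] gave a Bayesian answer. They attach a distribution to each leaf and consider the expected amount by which the current favorite move falls short of the best move. The ESS of a leaf is the mean absolute change in this quantity when the leaf is expanded. They showed how to compute all these scores efficiently, and proved that each is within a factor of two of a relevance measure that accounts for interactions among leaves. They also argued that the resulting search prunes about as well as Alpha-beta, and perhaps better.

Their theorem concerns one step. What does it buy over a whole search? If Alpha-beta solves a tree by reading $k$ leaves, how many must ESS read in order to play well? Could another score, computed by the same machinery, do better?

We answer these questions in the sequential metagame of [1, §7.1]. The table gives the worst-case number of expansions needed to bring the expected loss down to a fixed $\varepsilon\in(0,1/20)$, on trees with a bounded number of root moves.

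| Rule | Win/loss leaves | Arbitrary leaves in $[0,1]$ |
|---|---|---|
| ESS | $\Theta(k^{3/2})$ | $\Theta(k^2)$ |
| Step size of the root value | $\Theta(k^{3/2})$ | $\Theta(k^{3/2})$ |
| Any influence-ordered rule (§2) | $\Omega(k^{3/2})$ | $\Omega(k^{3/2})$ |

In the upper bounds, $k$ is the expected cost of any algorithm that determines the root value, and ties may be broken arbitrarily. In the lower bounds, $k$ is the expected cost of left-to-right Alpha-beta, and ties go to the leftmost leaf.

The two exponents have different causes. ESS pays $k^2$ because it cares how badly the favorite does in cases where the favorite is already refuted. Alpha-beta cuts off that question, and so does a score based on the root value. The remaining $k^{3/2}$ is the price of ranking by influence at all. The information that says which subtree matters can be spread over many leaves of small influence. The search then solves about $\sqrt{k}$ subtrees before finding out which of them it needed.

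### 1.1 Relation to earlier work

Russell and Wefald [13] guide search by the immediate utility of one expansion. Rivest [12] guides it by the sensitivity of a smoothed root value. Baum and Smith objected to the root value as a target [1, §12.2], but our results show that it has the better worst-case exponent in their model. Shperberg, Shimony and Felner [14] proved that computing the value of a batch of expansions is NP-hard. We know of no earlier bound on the total cost of ESS search.

The closest results concern querying the most influential variable of one Boolean function of fair bits. For monotone functions with size-$s$ decision trees, Blanc, Lange and Tan [3] bound the worst-case size of the greedy approximating tree between $s^{\tilde\Omega(\log^{1/4}s)}$ and $s^{O(\sqrt{\log s})}$. In terms of $\log s$, these are exponents $5/4$ and $3/2$. They obtain exponent 2 against approximate decision trees [4], and nearly tight bounds in terms of total influence for general functions [5].

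Our upper bounds follow their scheme, which rests on inequalities of O'Donnell, Saks, Schramm and Servedio [9] and of O'Donnell and Servedio [10]. The new difficulty is that the function ESS tracks changes with the favorite, and is not computed by the algorithm we compare against. The idea of setting an influential decoy against a low-influence "tribes" function [2] also comes from the lower bounds of [3, 4].

A win/loss game tree is a read-once AND/OR formula, and on natural formulas of this kind the greedy rule is known to be optimal. This holds for read-once DNF, measured by decision tree size [7]. It also holds for the critical complete binary AND/OR tree, by work of Peres, Schramm, Sheffield and Wilson [11]. We show that game trees nevertheless attain the largest exponents the upper bounds allow. Our gadget modifies the forest used for the Shannon switching game in [11, §5], and our composition lemma abstracts the proof of their Theorem 5.1.

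### 1.2 Outline

§2 defines the model and §3 proves the upper bounds. §4 and §5 build the two components of the hard trees, and §6 assembles them. §7 treats sets of leaves, with one proof deferred to Appendix A. §8 concludes.

## 2 The metagame and three kinds of rule

A finite tree has MAX and MIN nodes. We do not require them to alternate, since inserting one-child nodes restores alternation. The root is a MAX node whose $m\ge2$ children are the *moves*. The leaf values $X_L$ are independent, with known distributions of finite support in $[0,1]$. All values are measured for the player at the root. In a *win/loss* tree the values are 0 and 1, and we write OR and AND for MAX and MIN.

Let $v_a$ be the minimax value of move $a$, and put
$$F=\max_a v_a,\qquad Q^a=F-v_a .$$

Expanding a leaf reveals its value. A *state* $s$ records the values revealed so far, and $E_s,P_s$ denote conditioning on it. The *favorite* is a move maximizing $E_sv_a$. Playing it falls short of perfect play, in expectation, by
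$$U(s)=\min_aE_sQ^a .$$
The *loss* of a rule after $n$ expansions is $E\,U(s_n)$. As a minimum of martingales, $U(s_t)$ is a supermartingale.

A *solver* is a deterministic strategy that expands leaves until $F$ is determined. Its *cost* is its expected number of expansions. Alpha-beta [8], run from left to right with initial window $[0,1]$, is a solver.

For a function $Z$ of the leaves and an unexpanded leaf $L$, define the step size
$$V_L(Z)=E_s\big|E_s[Z\mid X_L]-E_sZ\big| .$$

**Definition.** The *ESS rule* expands the leaf maximizing $V_L(Q^a)$, where $a$ is the current favorite. The *root-value rule* expands the leaf maximizing $V_L(F)$. Both recompute their scores after every expansion and break ties to the left.

Both scores can be computed by the influence function method of [1, §6].

Now suppose all leaves are win/loss with the same win probability $x$. The *influence* of $L$ on a node is the probability, in the current state, that changing $X_L$ changes that node. Let $L$ lie below an undetermined move $a$, with influence $I_L$ on it. For any function $Z$ of $v_1,\dots,v_m$,
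$$V_L(Z)=2x(1-x)\,|c_a|\,I_L,\qquad c_a=E_s[Z\mid v_a=1]-E_s[Z\mid v_a=0]. \tag{1}$$
So as long as $c_a\ne0$, the choice of $Z$ has no effect on the order of the leaves below move $a$.

**Definition.** A rule is *influence-ordered* if it behaves as follows on such trees, for as long as no $v_a$ is determined. It picks a move in any way it likes, and expands the leftmost leaf of greatest influence on that move.

By (1), the ESS rule and the root-value rule are influence-ordered. So are their variants that use variance in place of absolute change.

## 3 Upper bounds

**Theorem 1.** Suppose a tree with $m$ moves has a solver of cost at most $k$, where $k\ge1$. Let $0<\varepsilon<1$. There is a number $\Lambda=(2/\varepsilon)^{O(m)}$ such that, with any tie-breaking, the loss is at most $\varepsilon$ after

(a) $\Lambda k^2$ expansions of the ESS rule;

(b) $\Lambda k^{3/2}$ expansions of the root-value rule;

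(c) $\Lambda k^{3/2}$ expansions of the ESS rule, if the tree is win/loss.

### 3.1 Two known inequalities

Let $X^{(L)}$ be $X$ with leaf $L$ resampled, and put $R_L(Z)=E_s|Z(X)-Z(X^{(L)})|$.

Each of $F$ and $Q^a$ is monotone in each leaf, in a direction that does not depend on the other leaves. For such a $Z$, the old and new values of $X_L$ fix the sign of the difference. Hence $R_L(Z)=E|\zeta-\zeta'|$, where $\zeta,\zeta'$ are independent copies of $E_s[Z\mid X_L]$. It follows that
$$V_L(Z)\le R_L(Z)\le2V_L(Z). \tag{2}$$

The next lemma restates [9] and [10]. We include proofs because our leaf distributions are arbitrary.

**Lemma 1.** (i) If a strategy decides an event $B$, and reads leaf $L$ with probability $\pi_L$, then $|\mathrm{Cov}(Z,1_B)|\le\sum_L\pi_LR_L(Z)$.

(ii) If a solver has cost at most $k$, then $\sum_LR_L(F)\le\sqrt k$ in the initial state.

**Proof.** (i) Say the strategy reads $L_1,\dots,L_\nu$ on input $X$. Let $Y^t$ be $X$ with $L_1,\dots,L_t$ replaced by their values in an independent copy of $X$. Then $Y^\nu$ has the law of $X$ and is independent of $B$. So the covariance equals $E[1_B(Z(Y^0)-Z(Y^\nu))]$.

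Condition on the first $t-1$ answers, with $t\le\nu$. Then $Y^{t-1}$ has the original product law, and $Y^t$ resamples its coordinate $L_t$. The $t$-th change in $Z$ therefore has mean absolute value $R_{L_t}(Z)$. Sum over $t$.

(ii) Let $\varphi_L$ be the sign of $E[F\mid X_L]-EF$, recentered to have mean zero. Then $V_L(F)=E[F\varphi_L]$ and $E\varphi_L^2\le1$. When the solver stops, $F$ is fixed and the unread $\varphi_L$ still have mean zero. The sum of the $\varphi_L$ it has read is a martingale whose final value has variance at most $k$. By Cauchy–Schwarz,
$$\sum_LV_L(F)=E\Big[(F-\tfrac12)\sum_{L\text{ read}}\varphi_L\Big]\le\tfrac12\sqrt k .$$
Now apply (2). QED.

### 3.2 While the move is in doubt, some step is large

Fix the solver, and let $k(s)$ be the conditional expectation of its number of expansions given $s$.

**Lemma 2.** Suppose $U(s)>\varepsilon$. Let $a$ be the favorite and put $\beta=(\varepsilon/4)^{m+1}$. Then $\max_LV_L(Q^a)$ and $\max_LV_L(F)$ are both at least $\beta/k(s)$.

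**Proof.** Work in state $s$. Run the solver, answering from $s$ whenever it asks for a leaf already expanded. By Lemma 1(i) and (2), it suffices to find, for $Z=F$ and for $Z=Q^a$, an event $B$ decided by the solver with
$$P_s(B)\ge(\varepsilon/4)^m,\qquad E_s[Z\mid B]\le E_sZ-\varepsilon/2 .$$

Put $\mu=E_sv_a$ and $z=\mu+\varepsilon/4$. Every move $b$ has mean at most $\mu$, so Markov's inequality gives $P_s(v_b\le z)\ge\varepsilon/4$. The moves are independent, so $P_s(F\le z)\ge(\varepsilon/4)^m$. Since $E_sF>\mu+\varepsilon$, the event $\{F\le z\}$ works for $Z=F$.

For $Z=Q^a$ we have $E_sZ>\varepsilon$, and there are two cases.

*Case 1: $P_s(v_a>z)<\varepsilon/4$.* Take $B=\{F\le z\}$ again. By independence,
$$E_s[v_a\mid B]=E_s[v_a\mid v_a\le z]\ge\mu-\varepsilon/4 .$$
Thus $E_s[Q^a\mid B]\le\varepsilon/2$.

*Case 2: $P_s(v_a>z)\ge\varepsilon/4$.* When the solver stops, it can name a best move. To do so, it gives every unread leaf its least possible value and takes the leftmost move that attains $F$. By monotonicity, that move attains $F$ in every completion.

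Let $B$ be the event that it names $a$. Then $Q^a=0$ on $B$. Also $B$ occurs whenever $v_a>z$ and all other moves are at most $z$, which has probability at least $(\varepsilon/4)^m$. QED.

### 3.3 Counting the steps

**Proof of Theorem 1.** Let $\sigma$ be the first time at which $U(s_t)\le\varepsilon$ or $k(s_t)>k/\varepsilon$. The process $k(s_t)$ is a nonnegative martingale, so the second condition is ever met with probability at most $\varepsilon$. Therefore
$$E\,U(s_n)\le E\,U(s_{\min(n,\sigma)})\le2\varepsilon+E\sigma/n. \tag{3}$$
Before time $\sigma$, Lemma 2 says that the chosen leaf $L_t$ has score at least $\theta=\beta\varepsilon/k$.

(a) At each such step, one of the $m$ martingales $E_{s_t}Q^b$ has an increment of conditional variance at least $\theta^2$. These martingales lie in $[0,1]$, so $\theta^2E\sigma\le m$.

(b) Under any rule, the event $\{L_t=L\}$ is determined by $s_t$ and occurs for at most one $t$. Taking step sizes in state $s_t$, we get from (2) and Lemma 1(ii) that
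$$E\sum_tV_{L_t}(F)\le\sum_LE\Big[|F(X)-F(X^{(L)})|\sum_t1_{\{L_t=L\}}\Big]\le\sqrt k. \tag{4}$$
For the root-value rule this gives $\theta E\sigma\le\sqrt k$.

(c) In a win/loss tree with $U(s)>\varepsilon$, the favorite $a$ loses with probability more than $\varepsilon$. Hence so does every move. If $L$ is not below $a$, then $V_L(F)=V_L(Q^a)$. If $L$ is below $a$, let $q\ge\varepsilon^{m-1}$ be the probability that all other moves lose. Then $V_L(F)=qV_L(v_a)$ and $V_L(Q^a)=(1-q)V_L(v_a)$.

In either case $V_L(F)\ge\varepsilon^{m-1}V_L(Q^a)$. So (4) gives $\varepsilon^{m-1}\theta E\sigma\le\sqrt k$.

In all three parts, (3) is at most $3\varepsilon$ once $n\ge E\sigma/\varepsilon$. Replace $\varepsilon$ by $\varepsilon/3$. QED.

### 3.4 Many moves

For ESS, the exponential dependence on $m$ cannot be removed.

**Proposition.** For each $m\ge8$ there is a win/loss tree with $m$ moves on which Alpha-beta has cost at most 3, while ESS has loss at least $1/8$ after any $n\le0.3\cdot2^{\lfloor m/2\rfloor}$ expansions.

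**Proof.** Let the first $m-1$ moves be single fair coins. Let move $m$ be an OR of $M=2^{\lfloor m/2\rfloor}$ leaves, each winning with probability $1/M$. Alpha-beta has cost at most $2+2^{1-m}M\le3$.

Suppose ESS has read at most $0.3M$ leaves, all of them losses below move $m$. That move is still the favorite, because $1-e^{-0.7}>1/2$. Its unread leaves have ESS at least $(2/M)(1/4)(1/2)=1/(4M)$. The coins have ESS at most $2^{1-m}$, which is smaller. So after $n$ steps ESS has either proved that move $m$ wins or still favors it. Its loss is $EQ^m\ge(1/4)(1/2)$. QED.

## 4 Mazes

For the lower bounds we need a tree that holds the attention of a greedy search. It should always offer a leaf of influence about $\tau$, and yet take about $\tau^{-2}$ steps to solve. In this section $c$ and $C$ denote positive absolute constants.

**Definition.** A *$(\tau,\ell,T)$-maze* is a win/loss tree with identically distributed leaves, in which the leaves and the root have win probabilities in $[0.49,0.5]$, and which has two further properties.

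1. At every step of Alpha-beta, the next leaf is the leftmost leaf of greatest influence on the root, and its influence is at least $\tau$.
2. Alpha-beta has cost at most $T$, and with probability at least $1/2$ it reads at least $\ell$ leaves.

**Lemma 3.** For all integers $d\ge400$ and $h\ge1$ there is a binary maze of depth at most $Cdh$ with
$$\tau=(c/d)^h,\qquad \ell=(cd^2)^h,\qquad T=(Cd^2)^h .$$

We prove this by composing a gadget $h$ times. Taking $h=1$ will give the exact exponents, and taking $d$ fixed will give logarithmic depth.

### 4.1 Steady trees

In a composed tree, a greedy search might leave one copy half solved and start on another. The following condition prevents this.

Consider a state reached by Alpha-beta before the root is determined. Let $p$ be the root's win probability and $I$ the influence of the next leaf. Write $p_0,I_0$ for their initial values.

**Definition.** The tree is *steady* if, in every such state, the next leaf has the greatest influence of any unread leaf, and
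$$\frac I{I_0}\ge\max\Big(\frac p{p_0},\frac{1-p}{1-p_0}\Big). \tag{5}$$

In particular $I\ge I_0$. Unread leaves to the left of the next leaf have been cut off and have influence zero. So a steady tree has property 1 of a maze with $\tau=I_0$.

**Lemma 4.** Let $G$ be steady with root win probability $x$. Let $g$ be steady when its leaves win with probability $x$. Replace each leaf of $g$ by an independent copy of $G$. The resulting tree is steady, with initial influence $I_0(g)I_0(G)$.

**Proof.** Alpha-beta solves the copies one at a time, in the order in which it would read the leaves of $g$. Suppose it is working on copy $i$. Let that copy now win with probability $p'$, and let its next leaf have influence $I'$ on it. Put $\lambda=I'/I_0(G)$. By (5), every affine function $\psi$ that is nonnegative on $[0,1]$ satisfies
$$\psi(p')=p'\psi(1)+(1-p')\psi(0)\le\lambda\psi(x). \tag{6}$$

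Let $A_j(z)$ be the influence on $g$ of its unread leaf $j$ when leaf $i$ wins with probability $z$. Let $P(z)$ be the corresponding win probability of $g$. The functions $A_j$, $P$ and $1-P$ are affine and nonnegative, and $A_i$ is constant.

The next leaf has influence $A_iI'$ on the whole tree, and no leaf of copy $i$ has more. Leaves in finished copies have influence zero. By (6) and the steadiness of $g$, a leaf in an untouched copy $j$ has influence at most
$$A_j(p')I_0(G)\le\lambda A_j(x)I_0(G)\le A_iI' .$$
Finally,
$$\frac{A_iI'}{I_0(g)I_0(G)}=\frac{\lambda A_i}{I_0(g)}\ge\frac{\lambda P(x)}{p_0}\ge\frac{P(p')}{p_0},$$
and the same computation applies to $1-P$. QED.

### 4.2 A slightly subcritical forest

Fix $d\ge400$. Let $J=[\frac12-\frac2d,\frac12-\frac1d]$, and let the leaves win with probability $x\in J$.

Let $E_0$ be an AND of the fewest leaves that make its win probability at most $1/(4d)$. Using fresh leaves throughout, define
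$$E_{t+1}=\mathrm{AND}\big(\text{leaf},\ \mathrm{OR}(E_t,E_t)\big).$$
The win probabilities satisfy $r_{t+1}=x(2r_t-r_t^2)$. Hence
$$(1-5/d)\,r_t\le r_{t+1}\le(1-2/d)\,r_t,\qquad c/d\le r_d\le r_0\le1/(4d). \tag{7}$$

The gadget $g$ is an OR of $W$ copies of $E_d$, where $W$ is least such that $g$ wins with probability at least $\frac12-\frac2d$. One copy adds at most $1/(4d)$ to this probability, so it lies in $J$. By (7), $d\le W\le Cd$.

**Lemma 5.** The gadget is steady, and $I_0\ge c/d$.

**Proof.** At each step of Alpha-beta, the unsolved part is an OR of untouched *pending pieces*. Each piece is a copy of some $E_t$, except that the first may be the tail of an $E_0$. The next leaf is the first leaf of the first piece.

A loss at this leaf deletes the piece. A win replaces an $E_{t+1}$ by two twin copies of $E_t$, or shortens the tail of an $E_0$, or ends the search. By (7), the win probabilities of the pending pieces never increase from left to right.

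In a piece of win probability $r$, the first leaf has influence $r/x$ on the piece. No leaf has more, since the piece wins whenever a pivotal leaf wins. To get the influence on $g$, multiply by $(1-p)/(1-r)$. So the next leaf has the greatest influence, namely
$$I=(1-p)\,o/x,$$
where $o=r/(1-r)$ is the odds of the first piece.

The initial odds $o_0$ is the smallest possible value of $o$. This gives $I/I_0\ge(1-p)/(1-p_0)$. The formula also gives $I_0\ge r_d$.

Let $O=p/(1-p)$ be the odds of the root, and put $\rho=O_0/o_0$. The other half of (5) is the inequality
$$O\le\rho\,o, \tag{8}$$
which we prove by induction along the run. It holds initially. There are three kinds of step.

*A loss.* The new first piece is a right twin or a later top-level copy. At an earlier time its left neighbor was first. The pending list is now the list from that time with the neighbor deleted. So $o$ is the same as it was then, and $O$ is smaller.

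*A win inside an $E_0$.* Let $O^*$ be the odds that one of the other pending pieces wins. Then $O/o=O^*/o+1+O^*$. The step increases $o$ and leaves $O^*$ fixed, so $O/o$ does not increase.

*A win at the top of an $E_{t+1}$.* Put $r=r_{t+1}$. Since $(1-r_t)^2=1-r/x$, the step multiplies $1+O$ by
$$\frac{1-r}{1-r/x}=1+\frac{r(1-x)}{x-r}\le1+\frac1{2d}.$$
By (7), it multiplies $o$ by at least $1+2/d$. Also $\rho o\ge O_0\ge1/3$. The new values therefore satisfy
$$O'\le\rho o+\frac{1+\rho o}{2d}\le\Big(1+\frac2d\Big)\rho o\le\rho o' .$$
This proves (8). QED.

**Lemma 6.** Alpha-beta has cost at most $Cd^2$ on the gadget. With probability at least $4/5$ it reads at least $n_d=\lfloor d^2/6250\rfloor$ leaves.

**Proof.** The cost $T_t$ of $E_t$ satisfies $T_0\le2$ and $T_{t+1}\le1+2xT_t\le1+T_t$. So the gadget has cost at most $W(d+2)$.

Let $q_t$ be the probability that $E_t$ contains a branch down to some $E_0$ along which all $t$ guarding leaves win. Then $q_0=1$ and $q_{t+1}\le q_t-q_t^2/2$. Hence $1/q_{t+1}\ge1/q_t+1/2$, and $q_d\le2/d$.

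Put $u=\lfloor d/20\rfloor\le W$. With probability at least $9/10$, none of the first $u$ copies of $E_d$ has such a branch. In that event Alpha-beta refutes all $u$ copies without entering an $E_0$. Each win it reads there adds one pending piece and each loss removes one. It therefore continues at least until losses outnumber wins by $u$.

Extend the sequence of values read with fresh coins after Alpha-beta stops. Losses minus wins is then a random walk with drift at most $4/d$ and variance at most 1 per step. Since $u-4n_d/d\ge d/25$, Kolmogorov's inequality shows that it reaches $u$ within $n_d$ steps with probability at most $625n_d/d^2\le1/10$. QED.

### 4.3 Stacking the gadget

**Proof of Lemma 3.** Let $G_0$ be one leaf with win probability in $J$. To form $G_{i+1}$, build the gadget for $x=P(G_i=1)$ and replace its leaves by copies of $G_i$. All the root probabilities stay in $J$. By Lemmas 4 and 5, $G_h$ is steady with $I_0\ge(c/d)^h$.

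Whether a copy is visited is independent of its contents. So costs multiply, and $G_h$ has cost at most $(Cd^2)^h$.

Suppose solving $G_i$ takes at least $\ell_i$ steps with probability at least $1/2$. In $G_{i+1}$, list the solving times of the copies in the order visited, and extend the list with fresh samples. Its entries are independent and identically distributed. By Chebyshev's inequality, at least a quarter of the first $n_d$ entries are at least $\ell_i$, except with probability $4/n_d\le1/4$.

Together with Lemma 6, this shows that $G_{i+1}$ takes at least $\ell_{i+1}=n_d\ell_i/4$ steps with probability at least $1/2$. Start from $\ell_0=1$.

Finally, replace wide nodes by balanced binary trees. This changes neither the influences nor the order of Alpha-beta, and gives each gadget depth at most $Cd$. QED.

## 5 Locks

The second component is cheap to solve but has no influential leaf. Fix a $(\tau,\ell,T)$-maze whose leaves win with probability $x$, and an integer $D\ge120$. All leaves in this section also win with probability $x$.

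Let $w$ be least with $x^{w-1}\le\tau/(12D)$, and put $\alpha=x^w$. Then $\tau/(50D)\le\alpha\le1/(24D)$.

A *lock* is an OR of $M$ ANDs, each of $w$ leaves. We take $M$ largest such that the lock's win probability $\kappa=1-(1-\alpha)^M$ is at most $1/D$. Then $\kappa>1/D-\alpha$ and $M\alpha\le2/D$. Thus:

- $0.9/D\le\kappa\le1/D$.
- Alpha-beta solves a lock at cost at most $2M\le200/\tau$.
- Every leaf of an untouched lock has influence at most $\tau/(12D)$ on it.

Take $D$ locks $K_j$ and $D$ copies $G^j$ of the maze, all independent, and put
$$f=\mathrm{OR}_{j=1}^D\ \mathrm{AND}(K_j,G^j).$$

**Lemma 7.** (i) $1/3\le P(f=1)\le1/2$, and Alpha-beta solves $f$ at cost at most $200D/\tau+T$.

(ii) Suppose the locks are untouched, each maze has been read in Alpha-beta order, and some maze is unsolved. Then the leftmost leaf of greatest influence on $f$ is the next Alpha-beta leaf of some maze. Its influence is at least $0.3\tau/D$.

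(iii) Except with probability $4/D$, solving all $D$ mazes in Alpha-beta order takes at least $D\ell/4$ expansions.

**Proof.** (i) The win probability lies between $1-e^{-0.9\cdot0.49}$ and $D\kappa/2$. Alpha-beta enters a maze only when its lock wins, so it enters at most $D\kappa\le1$ mazes on average.

(ii) The next leaf of an unsolved maze has influence on $f$ at least $\kappa(1-\kappa)^{D-1}\tau\ge0.3\tau/D$. This exceeds the influence of every lock leaf. Within one maze, influences on $f$ are proportional to influences on that maze, so property 1 of a maze identifies the leaf.

(iii) By Chebyshev's inequality, except with probability $4/D$, at least $D/4$ mazes take at least $\ell$ steps each. QED.

## 6 Assembling the lower bounds

**Theorem 2.** There is a constant $c>0$ such that the following hold for all sufficiently large $k$.

(a) There is a two-move tree with leaf values in $\{0,\frac12,1\}$ on which Alpha-beta has cost at most $k$, while the ESS rule has loss at least $1/20$ after any $n\le ck^2$ expansions.

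(b) There is a two-move win/loss tree with identically distributed leaves on which Alpha-beta has cost at most $k$, while every influence-ordered rule has loss at least $1/20$ after any $n\le ck^{3/2}$ expansions.

For each $\gamma>0$ and all $k$ sufficiently large in terms of $\gamma$, the same statements hold with $k^{2-\gamma}$ and $k^{3/2-\gamma}$ on binary trees of depth $O_\gamma(\log k)$. These trees have size polynomial in $k$.

**Proof.** (a) Take $D=120$, and let $H$ be an OR of $D$ further locks. The two moves are
$$v_1=\tfrac12,\qquad v_2=\max\big(H,\ \min(\tfrac12,f)\big),$$
where each $\frac12$ is a certain draw. Alpha-beta reads the first draw and solves $H$. If $H$ loses, it reads the second draw and cuts off $f$. Its cost is at most $2+200D/\tau$.

We have $1/3\le P(H=0)\le e^{-0.9}<1/2$. So move 2 is the favorite as long as $H$ is untouched, and
$$Q^2=\tfrac12(1-H)(1-f).$$

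Consider a state as in Lemma 7(ii), with $H$ also untouched. Drop the common factor $x(1-x)$ from all scores. A leaf of $f$ then has ESS equal to $P(H=0)$ times its influence on $f$. The best such leaf scores at least $\tau/(10D)$. A leaf of $H$ scores at most $\tau/(12D)$.

By induction, ESS reads only maze leaves, each maze in Alpha-beta order, until every maze is solved. By Lemma 7(iii), after $n\le D\ell/4$ steps it still plays move 2, except with probability $4/D$. Its loss is at least
$$EQ^2-\frac4D\ge\frac12\cdot\frac13\cdot\frac12-\frac1{30}=\frac1{20}.$$

With the mazes of Lemma 3, Alpha-beta has cost $O((d/c)^h)$, while ESS needs $\Omega((cd^2)^h)$ steps.

(b) Take $D=d^h\ge400$, and let the two moves be independent copies of $f$. By Lemma 7(i), Alpha-beta has cost at most $2(200D/\tau+T)$. This is $O((C'd^2)^h)$ for an absolute constant $C'$.

By Lemma 7(ii), an influence-ordered rule reads only maze leaves, in Alpha-beta order, until it has solved all the mazes below one move. Neither move is determined before then. Let $n\le D\ell/4$. By Lemma 7(iii), outside an event of probability $8/D$ that depends only on the mazes, the rule sees no lock leaf in its first $n$ steps.

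Knowing the mazes is almost worthless. Put $p=P(f=1)$, and let $p_a$ be the win probability of move $a$ given all the maze leaves. We use a standard consequence of the Efron–Stein inequality:

> If a function of $N$ independent variables changes by at most $\eta$ when any one variable is changed, then its variance is at most $N\eta^2/4$. $\qquad(9)$

One maze changes $p_a$ by at most $\kappa\le1/D$. Therefore
$$E\max(p_1,p_2)=p+\tfrac12E|p_1-p_2|\le p+D^{-1/2}.$$
Since $EF=p+p(1-p)$, the loss is at least
$$p(1-p)-D^{-1/2}-\frac8D\ge\frac29-\frac1{20}-\frac1{50}>\frac1{20}.$$
So the rule needs $D\ell/4=\Omega((cd^3)^h)$ steps.

It remains to choose the parameters. For the exact exponents, take $h=1$ and $d$ as large as the cost bound $k$ permits. This means $d=\Theta(k)$ in (a) and $d=\Theta(\sqrt k)$ in (b).

For logarithmic depth, fix $d$ so large that
$$\frac{\log(cd^2)}{\log(d/c)}>2-\gamma,\qquad\frac{\log(cd^3)}{\log(C'd^2)}>\frac32-\gamma,$$
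and take $h$ as large as the cost bound permits. The mazes have depth $O_\gamma(\log k)$. All other nodes have at most $k^{O(1)}$ children, so making them binary adds only $O(\log k)$ to the depth. QED.

Theorems 1 and 2 give every entry of the table in §1.

## 7 The relevance of a set of leaves

A lock matters as a whole although none of its leaves matters much alone. This suggests scoring sets of leaves. For a set $S$ with complement $\bar S$, and $Q=Q^a$, Baum and Smith define
$$V_S=E\big|E[Q\mid X_S]-EQ\big|,\qquad\delta^S=E\big|Q-E[Q\mid X_{\bar S}]\big| .$$
They prove $V_S\le\delta^S\le2V_S$ for single leaves, and state that this extends to all sets [1, Appendix B, equation (40)]. The upper bound does not extend. Their argument needs one ordering of the values of $X_S$ that makes $Q$ monotone for every setting of the other leaves, and such an ordering need not exist.

**Theorem 3.** For every tree and every set $S$ of $N$ leaves, $\delta^S\le54\sqrt N\,V_S$. For every $N\ge2$ there is a tree and a set $S$ of $N$ leaves with $\delta^S\ge(\sqrt N/e)V_S>0$. In particular, the factor 2 fails for $N\ge30$.

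**Proof.** The upper bound is proved in Appendix A. For the example, let move 1 be a certain draw, and let
$$v_2=\mathrm{OR}_{j=1}^N\mathrm{AND}(y_j,x_j).$$
The $x_j$ are fair coins, and each $y_j$ wins with probability $1/N$. The draw is the favorite, so $Q=v_2/2$. Take $S=\{x_1,\dots,x_N\}$.

With probability at least $1/e$, exactly one $y_j$ wins, and then $Q=x_j/2$. Thus $\delta^S\ge1/(4e)$. On the other hand, $E[Q\mid X_S]$ is nonconstant and changes by at most $1/(2N)$ when one $x_j$ is changed. By (9), $0<V_S\le1/(4\sqrt N)$. QED.

## 8 Conclusion: What one number per leaf can do

In the sequential metagame, with boundedly many moves and fixed accuracy, ESS search costs at most the square of the cost of any solver, up to a constant. It can be that slow. Changing the function whose step size is measured lowers the exponent to $3/2$, and no influence-ordered rule lowers it further.

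These are worst-case results for a fixed tree with one expansion per update. They do not analyze the batched tree growth that Baum and Smith use in practice, and they do not conflict with its reported success in real games.

The main open question is whether a polynomial-time rule can reach fixed accuracy in $k^{1+o(1)}$ expansions, where $k$ is the cost of the best solver. By Theorem 2, such a rule cannot be influence-ordered.

## References

[1] E. B. Baum and W. D. Smith: Best play for imperfect players and game tree search; part I – theory. NEC Research Institute report, revised September 1995.

[2] M. Ben-Or and N. Linial: Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS 1985.

[3] G. Blanc, J. Lange and L.-Y. Tan: Top-down induction of decision trees: rigorous guarantees and inherent limitations. ITCS 2020; arXiv:1911.07375.

[4] G. Blanc, J. Lange and L.-Y. Tan: Provable guarantees for decision tree induction: the agnostic setting. ICML 2020; arXiv:2006.00743.

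[5] G. Blanc, J. Lange and L.-Y. Tan: Query strategies for priced information, revisited. SODA 2021; arXiv:2010.11381.

[6] C. Borell: The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae 30 (1975).

[7] A. Fiat and D. Pechyony: Decision trees: more theoretical justification for practical algorithms. ALT 2004.

[8] D. E. Knuth and R. W. Moore: An analysis of alpha-beta pruning. Artificial Intelligence 6 (1975).

[9] R. O'Donnell, M. Saks, O. Schramm and R. Servedio: Every decision tree has an influential variable. FOCS 2005; arXiv:cs/0508071.

[10] R. O'Donnell and R. Servedio: Learning monotone decision trees in polynomial time. SIAM Journal on Computing 37 (2007).

[11] Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson: Random-turn Hex and other selection games. American Mathematical Monthly 114 (2007); arXiv:math/0508580.

[12] R. L. Rivest: Game tree searching by min/max approximation. Artificial Intelligence 34 (1988).

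[13] S. Russell and E. Wefald: Do the Right Thing. MIT Press, 1991.

[14] S. S. Shperberg, S. E. Shimony and A. Felner: Monte-Carlo tree search using batch value of perfect information. UAI 2017.

[15] M. Talagrand: How much are increasing sets positively correlated? Combinatorica 16 (1996).

## Appendix A: Proof of the upper bound for sets

We use one test function that correlates with every increasing event, in the spirit of the quantitative correlation inequalities begun in [15].

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and put $\varphi=\mathrm{sign}(\xi_1+\dots+\xi_N)$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [6] says that the $r$-neighborhood of a set of Gaussian measure $b$ has measure at least $\Phi(\Phi^{-1}(b)+r)$.

**Lemma 8.** If $A\subseteq\mathbb R^N$ is an increasing Borel set of Gaussian measure $\alpha$, then $\alpha(1-\alpha)\le27\sqrt N\,E[1_A\varphi]$.

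**Proof.** We may assume $0<\alpha<1$. Let $\mathbf e=(1,\dots,1)/\sqrt N$, and write $\xi=t\mathbf e+y$ with $y\perp\mathbf e$. Up to a null set, $A=\{t\ge u(y)\}$, where $u(y)=\inf\{t:t\mathbf e+y\in A\}$.

The vector $y'-y+\sqrt N\,|y'-y|\,\mathbf e$ has nonnegative coordinates, so $u$ is $\sqrt N$-Lipschitz. Put $b=P(u<0)$. Integrating over $t$ gives
$$\Gamma:=E[1_A\varphi]=E\,\Phi(-|u|),\qquad\alpha=E\,\Phi(-u)\le\Gamma+b .$$

Replacing $A$ by the reflection of its complement through the origin changes $u(y)$ to $-u(-y)$. This preserves $\Gamma$ and $\alpha(1-\alpha)$, so we may assume $b\le1/2$.

The set $\{u<1\}$ contains the $N^{-1/2}$-neighborhood of $\{u<0\}$. Also $(\log\Phi)'\ge1/4$ on $(-\infty,1]$. Isoperimetry therefore gives $P(0\le u<1)\ge b/(4\sqrt N)$. Hence
$$\Gamma\ge\frac{\Phi(-1)\,b}{4\sqrt N}\ge\frac b{26\sqrt N},$$
and $\alpha\le\Gamma+b\le27\sqrt N\,\Gamma$. QED.

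Now represent each leaf of $S$ as a monotone function of its own coordinate of $\xi$. Choose each direction so that $Q$ is nondecreasing in that coordinate.

Fix the leaves outside $S$, and let $\alpha_z$ be the Gaussian measure of the increasing set $\{Q>z\}$. Since $Q=\int_0^11_{\{Q>z\}}\,dz$, Lemma 8 gives
$$E_\xi|Q-E_\xi Q|\le\int_0^12\alpha_z(1-\alpha_z)\,dz\le54\sqrt N\,E_\xi[Q\varphi].$$
Average over the leaves outside $S$. Since $E\varphi=0$ and $|\varphi|\le1$,
$$\delta^S\le54\sqrt N\,E\big[(E[Q\mid X_S]-EQ)\,\varphi\big]\le54\sqrt N\,V_S .$$
This completes the proof of Theorem 3. QED.
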